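# No Regularization Schedule Helps: A Klee–Minty Lower Bound on the Regret of Extragradient Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient preference optimization (EGPO) finds an $\varepsilon$-Nash policy of a preference game in $\widetilde O(1/\varepsilon)$ iterations, without mixing policies or projecting onto the simplex. We study its regret, the total duality gap of the policies from which it collects feedback. A constant KL coefficient gives regret $\widetilde O(\sqrt T)$. In Euclidean geometry, annealing the regularization makes the regret logarithmic in $T$. We prove that EGPO admits no such improvement. On an explicit game with $O(\log^2T)$ responses, built from a Klee–Minty cube, every admissible sequence of KL coefficients and step sizes has regret $\Omega(\sqrt T/\log^{5/2}T)$. This holds with exact feedback, even if the sequence is chosen with full knowledge of the game and the horizon. We also prove an $\Omega(T^{1/3})$ lower bound for every method whose logits combine past payoff vectors with bounded coefficients. This class allows reference resets and parameter averaging, while mixtures of policies are known to achieve polylogarithmic regret.

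## 1 Introduction

Nash learning from human feedback (NLHF, Munos et al. (2023)) aligns a model by solving the symmetric game defined by a possibly non-transitive preference. Zhou, Fazel and Du (2025) argue that an NLHF algorithm should keep a single softmax policy and update it by plain gradient steps. Their algorithm, EGPO, does so. With a KL coefficient $\beta$ tuned to the target accuracy, its last iterate is an $\varepsilon$-Nash equilibrium (NE) of the original game after $\widetilde O(1/\varepsilon)$ iterations.

This guarantee concerns the end of training. In online NLHF, however, every intermediate policy generates responses that people read. The natural measure of their quality is ***regret***, the sum of their duality gaps. A small $\beta$ causes a long transient and a large $\beta$ leaves a bias. Balancing the two gives regret $\widetilde O(\sqrt T)$.

The obvious remedy is ***annealing***: lower $\beta$ gradually, so that the policy always stays near a regularized equilibrium. In Euclidean geometry this is known as anchoring, and it gives regret logarithmic in $T$ (Cai and Zheng, 2023). An ***adaptive*** schedule looks more promising still, since it can slow down whenever a rarely played response is about to become profitable. We show that neither idea improves the exponent for EGPO.

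### 1.1 Our contributions

- **A tight lower bound for all schedules.** We construct a game on which EGPO must accumulate regret $\Omega(\varepsilon^{-1}/\log^5(1/\varepsilon))$ before reaching an $\varepsilon$-NE, however slowly it proceeds (Theorem 1). The optimal regret over all schedules is therefore $\widetilde\Theta(\sqrt T)$, and a constant $\beta$ attains it.

- **One small game defeats every schedule.** The game is fixed before the schedule and has polylogarithmically many responses. The bound thus covers adaptive, randomized and clairvoyant schedules, and it persists if polynomial dependence on the number of responses is allowed.

- **A polynomial lower bound beyond EGPO.** Every method whose logits are linear in past payoff vectors, with bounded coefficients of either sign, has regret $\Omega(T^{1/3})$ (Theorem 2).

### 1.2 Paper overview

Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 gives the main construction and states the results. Technical lemmas and proofs are in the appendices.

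| Method | Needs projection or mixture | Regret with exact feedback |
|---|---|---|
| Anchored optimistic gradient (Cai and Zheng, 2023) | Projection | $O(\mathrm{poly}(n)\log T)$ |
| A2L-OMWU (Cai et al., 2025b) | Mixture | $O(\log n\log T)$ |
| Diminishing regularization (Park et al., 2023) | No | $\widetilde O(T^{3/4})$ |
| EGPO, constant $\beta$ (Proposition 1) | No | $O(\sqrt T\log n)$ |
| **EGPO, any schedule (Corollary 1)** | No | $\Omega(\sqrt T/\log^{5/2}T)$ |
| **Any bounded logit-linear method (Theorem 2)** | No | $\Omega(T^{1/3})$ |

*Table 1: Worst-case regret with $n$ responses. The first three rows follow by summing last-iterate rates, as reported by Cai et al. (2025b). In both lower bounds, $\log n=O(\log T)$.*

## 2 Related works

**Regularized self-play.** EGPO builds on the predictive update of Cen et al. (2021), who also analyze a regularized optimistic multiplicative weights update (OMWU). Theorem 1 covers both. Cai et al. (2025b, Section 1.1) note that these guarantees require tuning to the horizon, and ask whether aggressive schedules such as doubling can improve the rates that hold at all times. Other NLHF methods move the reference policy (Wang et al., 2024; Tiapkin et al., 2025) or drop regularization and obtain instance-dependent rates (Chen et al., 2026).

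**Lower bounds for learning in games.** The closest work is Cai et al. (2024). They show that the last iterate of unregularized OMWU can be arbitrarily slow, because a response with a very negative logit stays unplayed long after it becomes profitable. Our proof uses the same mechanism. Cai et al. (2025a) exclude polynomial rates for the average gap of OMWU, and Lazarsfeld et al. (2026) give a geometric account of its slow convergence. These results concern algorithms that never forget. KL regularization erases old payoffs at a rate the schedule controls, and it does give polynomial rates.

The bounds of Golowich et al. (2020) require time-invariant coefficients. The $\Omega(\sqrt T)$ bound on cumulative gap of Abe et al. (2026) is caused by observation noise. We know of no earlier polynomial regret lower bound for scheduled KL regularization with exact feedback.

**Long regularization paths.** Our polytope is a degenerate Klee–Minty cube (Klee and Minty, 1972), written by repeated folding as in Ben-Tal and Nemirovski (2001). Related cubes produce complicated central paths (Deza et al., 2008) and regularization paths (Gärtner et al., 2012). A complicated path does not suffice here, because EGPO need not follow it. The main step is to show that every shortcut costs regret in proportion to its length. Theorem 2 adapts the chain construction of first-order lower bounds (Nesterov, 2004; see Kornowski and Shamir (2024) for matrix games), charging regret for each link.

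## 3 Preliminaries

**Notations.** The response space $\mathcal Y$ has size $n$, and $\mathsf U$ is the uniform policy. We write $\mathbf e_k$ for a standard basis vector. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $n$, $T$ and $1/\varepsilon$.

**Policies.** We use the tabular softmax parametrization $\pi_\theta(y)\propto\exp(\theta_y)$. As in Theorem 2 of Zhou et al. (2025), the reference and initial policies are uniform.

**Preference and duality gap.** A preference is a matrix $\mathcal P\in[0,1]^{n\times n}$ with $\mathcal P_{y,y'}+\mathcal P_{y',y}=1$. Let $A_{y,y'}=\mathcal P_{y,y'}-\frac12$. Then $A$ is skew-symmetric, and the duality gap in the original game is
$$\mathsf{DualGap}(\pi)=2\max_q q^\top A\pi .$$
Replacing $\mathcal P$ by $A$ in an update shifts all logits equally, so it changes no policy.

### 3.1 Scheduled EGPO

A schedule $(\beta_t,\eta_t)_{t\ge0}$ is *admissible* if $\beta_t\ge0$ and $0<\eta_t\le 1/(\beta_t+3)$. This is the step-size condition of Zhou et al. (2025), imposed at each iteration. Put $\gamma_t=1-\eta_t\beta_t\in[3\eta_t,1]$. Starting from $\theta^{(0)}=0$, the updates are
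$$\theta^{(t+1/2)}=\gamma_t\theta^{(t)}+\eta_tA\mu^{(t)},\qquad \theta^{(t+1)}=\gamma_t\theta^{(t)}+\eta_tA\pi^{(t+1/2)}.\tag{1}$$
EGPO takes $\mu^{(t)}=\pi^{(t)}$. Regularized OMWU takes $\mu^{(t)}=\pi^{(t-1/2)}$, with $\pi^{(-1/2)}=\mathsf U$.

**Regret.** We charge the policies at which the preference is queried:
$$\mathsf{Reg}(T)=\sum_{t=0}^{T-1}\Big[\mathsf{DualGap}(\mu^{(t)})+\mathsf{DualGap}(\pi^{(t+1/2)})\Big].$$
Up to a constant factor, this is the dynamic regret of either player in self-play.

## 4 Lower bounds

### 4.1 EGPO with an arbitrary schedule

We first describe the hard preference $\mathcal P_N$. Fix an integer $N\ge100$ and set
$$\delta=2^{-N},\quad \bar p=\exp(-27),\quad M=10^{12}N,\quad r_k=\frac{2\bar p}{MN}\,2^{-k},\quad p_k=\frac{Mr_k(N-k+2)}2 .$$
Downward induction gives $\sum_{i=k}^Np_i=Mr_k(N-k+1)$. Hence
$$\sum_{k=1}^Np_k=\bar p,\qquad p_k-\sum_{i=k+1}^Np_i=Mr_k\quad(1\le k\le N).\tag{2}$$

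**The cube.** The set of *walls* is $\mathcal W=\{0,\dots,N\}\times\{+,-\}$. For $x=(x_0,\dots,x_N)$, define the slack of each wall and a linear objective by
$$s_{k,\pm}(x)=x_{k+1}+r_{k+1}\mp x_k,\qquad f(x)=\frac{x_0}{r_0}-\sum_{k=1}^Np_kx_k .$$
Here $x_{N+1}$ denotes the constant $r_{N+1}$. The two walls of level $k$ express the constraint $|x_k|\le x_{k+1}+r_{k+1}$. We call $x$ *$\lambda$-feasible* if all its slacks are at least $-\lambda$.

**Responses.** A response is a triple $y=(a,b,j)$, where $a\in\{\pm1\}$, $b\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, and $j$ is either a wall or one of $1000|\mathcal W|$ blank labels. Thus $n=8008N(N+1)$. The feature of $y$ is $X(y)=(r_0a,b)\in\mathbb R^{N+1}$. For a blank label we set $s_j\equiv0$.

**Preference.** For $y=(a,b,j)$ and $y'=(a',b',j')$, let
$$8A_{y,y'}=\delta\big[f(X(y))-f(X(y'))\big]-s_j(X(y'))+s_{j'}(X(y)).\tag{3}$$
Since $|f(X(y))|\le1+\bar p$ and $|s_j(X(y))|\le1+2r_0$, this defines a valid preference. A response gains a little from a high objective value. It can gain much more by naming a wall that its opponent violates.

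#### 4.1.1 Theoretical results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Run (1) on $\mathcal P_N$ with either choice of $\mu^{(t)}$ and any admissible schedule. For every $T\ge1$, if $\pi^{(T-1/2)}$ or $\pi^{(T)}$ has duality gap below $c\,2^{-N}$, then*
$$\mathsf{Reg}(T)\ge c\,2^N/N^5 .$$

Choosing $N$ according to the horizon gives the regret bound.

**Corollary 1.** *For every sufficiently large $T$, there is a preference on $O(\log^2T)$ responses on which every admissible schedule has $\mathsf{Reg}(T)=\Omega(\sqrt T/\log^{5/2}T)$.*

The matching upper bound is a direct consequence of the analysis of Zhou et al. (2025).

**Proposition 1.** *On every preference, EGPO with $\beta_t=T^{-1/2}$ and $\eta_t=1/4$ has $\mathsf{Reg}(T)\le(4\log n+32\sqrt{\log n})\sqrt T$.*

The proofs are deferred to Appendices B.1 and B.2.

#### 4.1.2 Remarks

**Why every schedule pays.** Informally, the logit of a wall is a negative multiple of its slack at a discounted average $\bar x$ of past policies. A wall is therefore played only when it is nearly tight at $\bar x$. Unless regret is paid, it must then have been nearly tight for the preceding $\Theta(1/\delta)$ steps as well.

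The objective pushes each of $x_1,\dots,x_N$ downward, so the learner needs a nearly tight wall at every level. One such wall per level confines $\bar x_0$ to an interval of length about $2^{-N}r_0$, while $\bar x_0$ must travel a distance of order $r_0$. The learner can wait in each interval, paying gap $\Omega(\delta)$ for $\Omega(1/\delta)$ steps, or it can violate the walls. The two options have the same price up to powers of $N$.

**In the context of NLHF.**

- Any run that attains the $\widetilde O(1/\varepsilon)$ iteration bound on $\mathcal P_N$, with $\varepsilon=c\,2^{-N-1}$, queries policies whose *average* duality gap is $\widetilde\Omega(1)$.
- No scheduling rule guarantees gap $\mathrm{poly}(n)\,T^{-\alpha}$ with $\alpha>1/2$, even on average over the queried policies and with $T$ known. In particular, no doubling scheme gives a $\widetilde O(1/t)$ rate at all queried policies.
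- On the same games, the first two methods in Table 1 have polylogarithmic regret. The obstruction comes from the form of the update.

### 4.2 General logit-linear methods

Scheduling is only one way to modify EGPO. Call a sequence of policies $\pi_t=\pi_{\theta_t}$ *$L$-bounded logit-linear* if
$$\theta_t=\sum_{s<t}h_{t,s}A\pi_s\qquad\text{for some real coefficients with }|h_{t,s}|\le L.$$
The coefficients may depend on the game in any way.

**Theorem 2.** *For all $L\ge1$ and $T\ge1$, there is a preference on $O((LT)^{7/3})$ responses on which every $L$-bounded logit-linear sequence satisfies*
$$\sum_{t=0}^{T-1}\mathsf{DualGap}(\pi_t)\ge\frac{T^{1/3}}{72\,L^{2/3}} .$$

The proof is deferred to Appendix B.3.

#### 4.2.1 Remarks

Suppose a method takes convex combinations of earlier logits and adds each payoff vector at most twice, with step size at most $1$. Then its queried policies are $2$-bounded logit-linear. This covers the tabular forms of online mirror descent, Nash-MD, OMWU and EGPO with such step sizes. It still holds after adding reference resets, moving-average references or parameter averaging.

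On the game of Theorem 2 with $L=2$, the mixture method of Cai et al. (2025b) has regret $O(\log^2T)$. Averaging parameters therefore cannot replace averaging probabilities. To reach polylogarithmic regret, a logit-linear method needs coefficients of size $\widetilde\Omega(\sqrt T)$.

## 5 Conclusion

We showed that the optimal regret of EGPO over all admissible schedules is $\widetilde\Theta(\sqrt T)$, and that no bounded logit-linear method has regret $o(T^{1/3})$.

Several limitations remain. First, Theorem 1 keeps the reference policy fixed. For moving references, our results place the optimal exponent only in $[1/3,1/2]$. Second, the hard game grows with $T$, although slowly, so annealing might still help when the number of responses is fixed. Third, the results are tabular, and the constant in Theorem 1 is far too small to predict behavior at practical horizons.

## A Technical lemmas

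The first lemma is a discounted form of the standard argument for optimistic mirror descent (Rakhlin and Sridharan, 2013; Cen et al., 2021).

**Lemma 1.** *For any preference, any admissible schedule and any policy $q$, the iterates of (1) satisfy*
$$\mathsf{KL}(q\|\pi^{(t)})+\langle q,\theta^{(t)}\rangle\le\mathsf{KL}(q\|\mathsf U).$$

*Proof.* Let $G_t=\log\big(\frac1n\sum_y\exp\theta^{(t)}_y\big)$. For every $q$,
$$G_t=\langle q,\theta^{(t)}\rangle+\mathsf{KL}(q\|\pi^{(t)})-\mathsf{KL}(q\|\mathsf U),$$
so we must show $G_t\le0$. Put $K_t=\mathsf{KL}(\pi^{(t+1/2)}\|\pi^{(t)})$ and $B_t=\mathsf{KL}(\pi^{(t-1/2)}\|\pi^{(t)})$. Apply the identity at times $t$ and $t+1$ with $q=\pi^{(t+1/2)}$. Since $q^\top Aq=0$,
$$G_{t+1}=\gamma_tG_t-\gamma_tK_t+B_{t+1}-(1-\gamma_t)\mathsf{KL}(q\|\mathsf U).$$
Moreover,
$$B_{t+1}\overset{(i)}\le\frac{\eta_t^2}8\|\pi^{(t+1/2)}-\mu^{(t)}\|_1^2\overset{(ii)}\le\frac{\eta_t^2}2(K_t+B_t).$$
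Here (i) is Hoeffding's lemma applied to $\theta^{(t+1)}-\theta^{(t+1/2)}=\eta_tA(\pi^{(t+1/2)}-\mu^{(t)})$, and (ii) uses the triangle inequality through $\pi^{(t)}$ and Pinsker's inequality. As $\eta_t^2\le\gamma_t\le1$, we obtain $G_{t+1}+B_{t+1}\le\gamma_t(G_t+B_t)$. The claim follows from $G_0=B_0=0$. ∎

The next lemma concerns only the cube. It says that a set of nearly tight walls either pins down $x_0$ or leaves an improving direction unblocked.

**Lemma 2.** *Let $\lambda\ge0$.*

*(a) Every $\lambda$-feasible $x$ satisfies $|x_k|\le r_k+(N+1)\lambda$ for $0\le k\le N$.*

*(b) Let $x,x'$ be $\lambda$-feasible, and let $J\subseteq\mathcal W$ satisfy $s_j(x),s_j(x')\le\lambda$ for all $j\in J$. Suppose $|x_0-x_0'|>2r_N+4(N+1)\lambda$. Then there are $1\le k\le m\le N$ such that*
$$|x_0-x'_0|\le4r_k+4(N+1)\lambda,$$
*and the direction $d=-\mathbf e_k+\sum_{i=k+1}^m\mathbf e_i$ satisfies $\langle\nabla s_j,d\rangle\ge0$ for all but three walls. These three lie outside $J$ and have $\langle\nabla s_j,d\rangle=-1$.*

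*Proof.* Part (a) follows by downward induction from $|x_k|\le x_{k+1}+r_{k+1}+\lambda$ and $2r_{k+1}=r_k$.

For (b), let $D_i=|x_i-x_i'|$. If $J$ contains a wall of level $i<N$, its slacks at $x$ and $x'$ differ by at most $2\lambda$, so $D_i\le D_{i+1}+2\lambda$. Let $l$ be the smallest level below $N$ with no wall in $J$, or $l=N$ if there is none. By (a),
$$D_0\le D_l+2N\lambda\le2r_l+4(N+1)\lambda.\tag{4}$$
The hypothesis forces $l<N$. Set $k=l+1$, so that (4) is the claimed bound.

Consider the list of walls $(k,-),(k+1,+),\dots,(N,+)$. Their slacks telescope:
$$s_{k,-}(x)+\sum_{i=k+1}^Ns_{i,+}(x)=x_k+r_k .$$
If the whole list were in $J$, then $|x_l|\le x_k+r_k+\lambda\le(N+1)\lambda$, and likewise for $x'$. The first inequality in (4) would give $D_0\le4(N+1)\lambda$, a contradiction. Let $m$ be the level of the first wall in the list that is outside $J$.

With $d_{N+1}=0$, we have $\langle\nabla s_{i,\pm},d\rangle=d_{i+1}\mp d_i$. This equals $-1$ for both walls of level $l$ and for the listed wall of level $m$. It is nonnegative for every other wall. ∎

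## B Proofs

### B.1 Proof of Theorem 1

Since $N\ge100$, we have $\delta\le10^{-6}$, $\log n\le N$ and $Mr_0\ge6\delta$.

For a policy $\pi$, let $x(\pi)=\mathbb E_\pi X(y)$ and $z(\pi)=x_0(\pi)/r_0$. Let $w_j(\pi)$ be the probability of label $j$. Define
$$g(\pi)=4\,\mathsf{DualGap}(\pi)=\max_q8q^\top A\pi,\qquad F(\pi)=\delta\nabla f+\sum_{j\in\mathcal W}w_j(\pi)\nabla s_j .$$
Because $f$ and the slacks are affine, (3) gives
$$8q^\top A\pi=\delta\big[f(x(q))-f(x(\pi))\big]-\sum_jw_j(q)s_j(x(\pi))+\sum_jw_j(\pi)s_j(x(q)),\tag{5}$$
$$8(A\pi)_y=\langle X(y),F(\pi)\rangle-s_j(x(\pi))+\text{const}\qquad\text{for }y=(a,b,j).\tag{6}$$

#### B.1.1 What the duality gap controls

Let $q^\star$ be the product policy in which $a=1$, $b=\pm\mathbf e_k$ has probability $\frac1{2N}\pm\frac{r_k}2$, and the label is a uniformly random blank. Then $x(q^\star)=(r_0,\dots,r_N)$ is $0$-feasible, and
$$\mathsf{KL}(q^\star\|\mathsf U)\le\log2+Nr_1+\log1.001\le1.$$

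**Lemma 3.** *For every policy $\pi$:*

*(a) $g(\pi)\ge8(q^\star)^\top A\pi\ge\delta(1-z(\pi)-2\bar p)$.*

*(b) $x(\pi)$ is $(g(\pi)+\delta)$-feasible.*

*(c) If $\sum_{k=1}^N|x_k(\pi)|\le\frac12$, then $\max_{1\le k\le N}|F_k(\pi)|\le2g(\pi)$.*

*Proof.* Every policy $q$ satisfies $|f(x(q))-z(q)|\le\bar p$, so (a) follows from (5). Replacing the label of $q^\star$ by a wall $j$ gives $g(\pi)\ge-\delta-s_j(x(\pi))$, which is (b).

For (c), keep the marginals of $a$ and $j$ under $\pi$ and choose the best $b$. By (6) and $\pi^\top A\pi=0$,
$$g(\pi)\ge\max_{k\ge1}|F_k(\pi)|-\sum_{k=1}^Nx_k(\pi)F_k(\pi)\ge\tfrac12\max_{k\ge1}|F_k(\pi)|.\qquad∎$$

#### B.1.2 The discounted average

Let $h_t=\eta_t/8\le1/24$, $S_0=0$ and $\bar\pi_0=\mathsf U$. Define
$$S_{t+1}=\gamma_tS_t+h_t,\qquad\alpha_t=\frac{h_t}{S_{t+1}},\qquad\bar\pi_{t+1}=(1-\alpha_t)\bar\pi_t+\alpha_t\pi^{(t+1/2)} .$$
By induction, $\theta^{(t)}=8S_tA\bar\pi_t$. Write $\bar x_t=x(\bar\pi_t)$, $\bar z_t=z(\bar\pi_t)$ and $u_t=\delta S_t$. Note that $u_{t+1}\le u_t+\delta$.

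By (6), every iterate has logits $\langle X(y),\xi\rangle+\omega_j$ up to a constant, where $\omega_j=0$ for blank labels. The three components of a response are therefore independent, and
$$z=\tanh(r_0\xi_0),\qquad x_k=\frac{\sinh\xi_k}{\sum_{i=1}^N\cosh\xi_i}\quad(1\le k\le N).\tag{7}$$
The updates (1) become
$$\xi^{(t+1)}=\gamma_t\xi^{(t)}+h_tF(\pi^{(t+1/2)}),\qquad\xi^{(t+1)}-\xi^{(t+1/2)}=h_t\big[F(\pi^{(t+1/2)})-F(\mu^{(t)})\big].\tag{8}$$
For a wall $j$, we have $\omega_j^{(t+1)}=-S_{t+1}s_j(\bar x_{t+1})$ and $|\omega_j^{(t+1/2)}-\omega_j^{(t+1)}|\le4h_t\le1$. Since there are at least three blank labels,
$$w_j(\pi^{(t+1/2)})\le\exp\big(-S_{t+1}s_j(\bar x_{t+1})\big).\tag{9}$$

**Lemma 4.** *For every $t\ge1$:*

*(a) $\bar x_t$ is $(N/S_t+\delta)$-feasible.*

*(b) $\bar z_t\ge1-2\bar p-1/u_t$.*

*(c) For $\pi\in\{\pi^{(t-1/2)},\pi^{(t)}\}$, we have $1-z(\pi)^2\ge\exp(-4u_t-0.004)$. If $u_t\le6$, then $g(\pi)\ge\exp(-26)\,\delta$.*

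*Proof.* Lemma 1 with point masses gives $S_tg(\bar\pi_t)\le\log n\le N$, so (a) follows from Lemma 3(b). Lemma 1 with $q^\star$ and Lemma 3(a) give $u_t(1-\bar z_t-2\bar p)\le1$, which is (b).

For (c), let $q$ be uniform over the responses with a blank label. Then $x(q)=0$ is $0$-feasible, so (5) gives $8q^\top A\bar\pi_t\ge-2\delta$. Hence
$$\log\cosh(r_0\xi_0^{(t)})\overset{(i)}\le\mathsf{KL}(q\|\pi^{(t)})\overset{(ii)}\le0.001+2u_t,$$
where (i) keeps only the marginal of $a$, and (ii) is Lemma 1. By (8), $r_0|\xi_0^{(t)}-\xi_0^{(t-1/2)}|\le2r_0\le0.001$. The first claim follows because $\log\cosh$ is $1$-Lipschitz and $1-\tanh^2=\cosh^{-2}$.

If $u_t\le6$, then $1-z(\pi)\ge\frac12\exp(-24.004)\ge\exp(-25)$. Lemma 3(a) gives the second claim. ∎

#### B.1.3 The distance to be traveled

Take $c\le\exp(-26)/4$. The hypothesis of Theorem 1 and Lemma 4(c) then imply $u_T>6$. Define three times:

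- $t_2\le T$ is the first time with $u_t\ge5$;
- $t_0$ is the last time before $t_2$ with $u_t\le10^{-3}$;
- $t_1$ is the first time after $t_0$ with $u_t\ge10^{-2}$.

By construction,
$$10^{-3}\le u_t\le6\qquad(t_1\le t\le t_2).\tag{10}$$
For $t_0\le t<t_1$ we have $u_{t+1}\le0.011$, so Lemma 4(c) gives $|z(\pi^{(t+1/2)})|\le0.22$. Unrolling $S_{t+1}\bar z_{t+1}=\gamma_tS_t\bar z_t+h_tz(\pi^{(t+1/2)})$ from time $t_0$ yields $S_{t_1}\bar z_{t_1}\le S_{t_0}+0.22S_{t_1}$. Together with Lemma 4(b), this shows
$$\bar z_{t_1}\le0.32,\qquad\bar z_{t_2}\ge0.79.$$

Split $[t_1,t_2)$ greedily into consecutive blocks $I_i=[\tau_i,\tau_{i+1})$, $1\le i\le R$, such that
$$10^{-6}\le\delta\sum_{t\in I_i}h_t\le2\cdot10^{-6},\tag{11}$$
followed by a remainder on which this quantity is below $10^{-6}$. Each block has at least $10^{-6}/\delta$ steps.

By (10), $\alpha_t\le10^3\delta h_t$. The $\alpha_t$ therefore sum to at most $0.002$ over any block or the remainder, and $\bar z$ changes there by at most $0.004$. Let $\Delta_i=r_0|\bar z_{\tau_{i+1}}-\bar z_{\tau_i}|$. Discarding the last three blocks and the remainder leaves
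$$\sum_{i=1}^{R-3}\Delta_i\ge0.4\,r_0.\tag{12}$$

#### B.1.4 Bounding progress by regret

Define
$$\ell_t=g(\mu^{(t)})+g(\pi^{(t+1/2)})+\delta,\qquad E_i=\sum_{\tau_i\le t<\tau_{i+4}}\ell_t .$$

**Lemma 5.** *For $1\le i\le R-3$, we have $\Delta_i\le2N^2\lambda$, where $\lambda=10^6\delta(N+E_i)$.*

*Proof.* Since $\Delta_i\le2r_0$, we may assume $N^2\lambda\le1/8$. Since $r_N\le\delta\le\lambda$, we may also assume $\Delta_i>2r_N+4(N+1)\lambda$.

By averaging, there are $t'\in I_{i+1}$ and $t''\in I_{i+3}$ with $\ell_{t'},\ell_{t''}\le10^6\delta E_i\le\lambda$. Let $J$ be the set of walls played between these times:
$$J=\{j\in\mathcal W:\ w_j(\pi^{(t+1/2)})>\delta^3\text{ for some }t'<t\le t''\}.$$

**The walls in $J$ were nearly tight earlier.** Fix $j\in J$ and a time $t$ as in the definition of $J$. By (9) and (10), $s_j(\bar x_{t+1})\le3000N\delta$.

Let $\tau\in\{\tau_i,\tau_{i+1}\}$. The point $\bar x_{t+1}$ is a convex combination of $\bar x_\tau$ and the points $x(\pi^{(s+1/2)})$ for $\tau\le s\le t$. The weight of $\bar x_\tau$ is at least $1-4\cdot0.002\ge0.99$, and every other weight is at most $10^3\delta$. Lemma 3(b) gives $s_j(x(\pi^{(s+1/2)}))\ge-\ell_s$. Therefore
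$$s_j(\bar x_\tau)\le\frac{3000N\delta+10^3\delta E_i}{0.99}\le\lambda .$$
By Lemma 4(a) and (10), $\bar x_\tau$ is also $\lambda$-feasible. Lemma 2(b), applied to $\bar x_{\tau_i}$ and $\bar x_{\tau_{i+1}}$, now provides a level $k$ and a direction $d$ with
$$\Delta_i\le4r_k+4(N+1)\lambda.\tag{13}$$

**The logits drift along $d$.** For $t'<t\le t''$,
$$\langle d,F(\pi^{(t+1/2)})\rangle\overset{(i)}\ge\delta Mr_k-3\delta^3\overset{(ii)}\ge\tfrac12\delta Mr_k,$$
where (i) is by (2), Lemma 2(b) and the definition of $J$, and (ii) is by $Mr_k\ge Mr_0\delta\ge6\delta^2$. For the same $t$, the identity $\gamma_s=(1-\alpha_s)u_{s+1}/u_s$ and (10) give
$$\prod_{t<s\le t''}\gamma_s\ge0.99\cdot\frac{10^{-3}}6\ge10^{-4}.$$
The interval $(t',t'']$ contains $I_{i+2}$. Unrolling (8) over this interval and using (11),
$$|\langle d,\xi^{(t''+1)}\rangle|+|\langle d,\xi^{(t'+1)}\rangle|\ge10^{-4}\cdot10^{-6}\cdot\tfrac12Mr_k=50Nr_k.\tag{14}$$

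**The logits are small at both ends.** Let $t\in\{t',t''\}$. By Lemma 3(b), the means of $\mu^{(t)}$ and $\pi^{(t+1/2)}$ are $\lambda$-feasible. By Lemma 2(a), each satisfies
$$|x_l|\le r_l+2N\lambda,\qquad\sum_{l=1}^N|x_l|\le r_0+2N^2\lambda\le\tfrac12 .$$
Let $Z$ be the denominator in (7) for $\pi^{(t+1/2)}$. From $\cosh\le1+|\sinh|$ we get $Z\le N+Z/2$, so $Z\le2N$. Hence $|\xi_l^{(t+1/2)}|\le2N(r_l+2N\lambda)$ for $l\ge1$. By (8) and Lemma 3(c),
$$|\xi_l^{(t+1)}|\le2Nr_l+4N^2\lambda+2\lambda\le2Nr_l+5N^2\lambda .$$
Summing over $l\ge k$ gives $|\langle d,\xi^{(t+1)}\rangle|\le4Nr_k+5N^3\lambda$.

Comparing with (14), we get $50Nr_k\le8Nr_k+10N^3\lambda$, so $r_k\le N^2\lambda/4$. Substituting into (13) proves the lemma. ∎

**Completing the proof.** Each block has at least $10^{-6}/\delta$ steps and $\ell_t\ge\delta$. Hence $E_i\ge10^{-6}$ and $N+E_i\le2\cdot10^6NE_i$. Each step contributes to at most four of the $E_i$, so (12) and Lemma 5 give
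$$0.4\,r_0\le16\cdot10^{12}N^3\delta\sum_{t_1\le t<t_2}\ell_t .$$
By Lemma 4(c) and (10), $\delta\le\exp(26)\,g(\pi^{(t+1/2)})$ on this range. The sum is therefore at most $4(1+\exp(26))\,\mathsf{Reg}(T)$. Since $r_0=2\cdot10^{-12}\bar p/N^2$ and $\delta=2^{-N}$, we conclude that $\mathsf{Reg}(T)\ge c\,2^N/N^5$ for a small enough absolute constant $c$. ∎

### B.2 Proofs of Corollary 1 and Proposition 1

**For Corollary 1.** Either every $\pi^{(t+1/2)}$ with $t<T$ has gap at least $c\,2^{-N}$, or Theorem 1 applies at some time $t+1\le T$. Thus
$$\mathsf{Reg}(T)\ge c\min\{T2^{-N},\,2^N/N^5\}.$$
Take $N=\lceil\log_2(\sqrt T\log^{5/2}T)\rceil$. ∎

**For Proposition 1.** Let $\pi^\star_\beta$ be the equilibrium of the $\beta$-regularized game. For exact updates with constant $\beta>0$ and $\eta\le1/(\beta+3)$, Theorem 4 of Zhou et al. (2025) gives
$$\mathsf{KL}(\pi^\star_\beta\|\pi)\le2(1-\eta\beta)^t\,\mathsf{KL}(\pi^\star_\beta\|\pi^{(0)})\qquad\text{for }\pi\in\{\pi^{(t)},\pi^{(t+1/2)}\}.$$
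The equilibrium condition implies $q^\top A\pi^\star_\beta\le\beta\,\mathsf{KL}(q\|\mathsf U)\le\beta\log n$ for all $q$. The duality gap is $1$-Lipschitz in the $\ell_1$ norm. With $\eta=1/4$, Pinsker's inequality therefore yields
$$\mathsf{DualGap}(\pi)\le2\beta\log n+2\sqrt{\log n}\,(1-\beta/8)^t .$$
Summing gives $\mathsf{Reg}(T)\le4\beta T\log n+32\sqrt{\log n}/\beta$. Set $\beta=T^{-1/2}$. ∎

### B.3 Proof of Theorem 2

**The game.** Let $K=\lceil(LT)^{1/3}\rceil+1\le3(LT)^{1/3}$ and $m=\lceil6(LT)^2\rceil$. For $x\in\mathbb R^K$, define $v_k(x)=x_{k-1}-x_k$ for $1\le k\le K$, where $x_0$ denotes the constant $1/K$.

A response is a pair $(b,a)$. Here $b\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$, and $a$ is either one of these $2K$ vectors or one of $m$ distinct copies of the zero vector. There are $2K(2K+m)=O((LT)^{7/3})$ responses. Set
$$8A_{(b,a),(b',a')}=\langle a,v(b')\rangle-\langle a',v(b)\rangle .$$
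This is a valid preference because $\|v(b)\|_\infty\le2$.

Let $x_t$ and $w_t$ be the means of $b$ and $a$ under $\pi_t$. An opponent that draws $b$ uniformly from $\{\mathbf e_1,\dots,\mathbf e_K\}$ has $\mathbb E\,v(b)=0$. Optimizing its $a$ gives
$$\mathsf{DualGap}(\pi_t)\ge\tfrac14\|v(x_t)\|_\infty.\tag{15}$$

**The dynamics.** Up to a constant, the logits of $\pi_t$ are $\langle b,\xi_t\rangle+\langle a,\omega_t\rangle$. With $w_{s,K+1}=0$, their coefficients are
$$\xi_{t,k}=\frac18\sum_{s<t}h_{t,s}(w_{s,k}-w_{s,k+1}),\qquad\omega_{t,k}=\frac18\sum_{s<t}h_{t,s}v_k(x_s).$$
The softmax formula gives $|x_{t,k}|\le|\tanh\xi_{t,k}|\le|\xi_{t,k}|$ and $|w_{t,k}|\le\exp(|\omega_{t,k}|)/m$.

Let $\tau_k$ be the first time $t<T$ at which $|\omega_{t,j}|\ge1$ for some $j\ge k$, or $\tau_k=T$ if there is none. Then $\tau_1\le\dots\le\tau_K$. For $s<\tau_k$ and $j\ge k$ we have $|w_{s,j}|\le3/m$. Consequently,
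$$|x_{t,j}|\le\frac{LT}m\le\frac1{6LT}\le\frac1{2K}\qquad(t<\tau_k,\ j\ge k).\tag{16}$$

**If $\tau_K=T$.** By (16), $\sum_kv_k(x_t)=1/K-x_{t,K}\ge1/(2K)$ for every $t<T$. By (15), the total gap is at least $T/(8K^2)\ge T^{1/3}/(72L^{2/3})$.

**If $\tau_K<T$.** Fix $1\le k<K$. Some $j\ge k+1$ has $|\omega_{\tau_{k+1},j}|\ge1$. By (16), $|v_j(x_s)|\le1/(3LT)$ for $s<\tau_k$, so these steps contribute at most $1/24$ to this logit. The remaining steps contribute at least $1/2$ in absolute value. By (15),
$$\frac12\le\frac L8\sum_{\tau_k\le s<\tau_{k+1}}|v_j(x_s)|\le\frac L2\sum_{\tau_k\le s<\tau_{k+1}}\mathsf{DualGap}(\pi_s).$$
The $K-1$ intervals are disjoint, so the total gap is at least $(K-1)/L\ge T^{1/3}/L^{2/3}$. ∎
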